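\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Op}{\mathcal O_{\mathbb P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Convergence Rate of LSE on Sieve\\ for Nested Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Ding, Wang and Zou base their analysis of nested simulation on a theorem that bounds the error of a least squares estimator (LSE) on a sieve through a local entropy integral. We give a short proof from first principles. It needs no peeling, no convexity, and no imported maximal or concentration inequality. The nets are chosen greedily in order of distance from the best approximation. The rank of a net point is then bounded by a local covering number, and one union bound serves all radii. The proof gives explicit constants and removes a term from the tail bound. The printed statement needs three corrections, and we show that each is necessary.
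\end{abstract}

\section{Introduction}

Nested simulation estimates a functional $\theta=\mathcal T(\E[Y\mid X])$ by drawing $n$ scenarios of $X$ and $m$ samples of $Y$ in each scenario. With a budget $\Gamma=nm$, averaging within scenarios gives the rate $\Gamma^{-1/3}$ \cite{GJ}. Regression across scenarios can do better \cite{WWZ}. Liu, Ding, Wang and Zou \cite{LDWZ} study least squares regression over a general sieve. Their main theorem \cite[Theorem 1]{LDWZ} bounds the regression error by a critical radius, defined through local entropy, plus the approximation error of the sieve.

The usual proof of such a theorem has two layers. Chaining first gives a maximal inequality on a ball of fixed radius. Peeling then splits the sieve into dyadic shells, applies that inequality with new nets in each shell, and sums the failure probabilities. The proof in \cite{LDWZ} quotes the first layer from \cite[Lemma 3.2]{vdG} and carries out the second.

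In this paper we remove the second layer. List the points of the sieve by increasing distance from the best approximation $f^*$, and keep a point whenever it is more than $u$ away from those already kept. For every ball about $f^*$, an initial segment of the kept list is both a net and a packing of that ball. Hence the rank of a kept point is at most the $u/2$-covering number of every such ball that contains it. A union bound weighted by rank is therefore already localized. It runs over resolutions and net points only, as in the proof of Dudley's inequality, and the entropy hypothesis is used once, at the radius of the point being examined.

\subsection{Related Literature}

For $m=1$, the rate theorem is essentially that of van de Geer \cite[Chapters 9 and 10]{vdG}. We take from her treatment the basic inequality for least squares and the use of Cauchy--Schwarz to truncate the chain. Other general theories of sieve estimation appear in \cite{SW,BM}, and a recent exposition is \cite[Section 6]{Sen}. For convex or star-shaped classes, rescaling can replace peeling \cite{Cha,Bel}, \cite[Chapter 13]{Wai}. Those arguments use Gaussian concentration, and they need Dudley's inequality in addition to reach an entropy condition. The offset method \cite{LRS} also avoids peeling, but its chaining bounds use global entropy and its critical-radius bound assumes a star-shaped class. The theorem considered here allows an arbitrary sieve, sub-Gaussian noise and local entropy together.

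Chaining with the entropy integral is due to Dudley \cite{Dud}. Giving weight $j^{-2}$ to the $j$th point of a greedy net is a device from the theory of majorizing measures and labelled nets \cite{Tal,vH}. Weighted union bounds along chains appear in \cite{AB,Mau}. The closest precedent for our union bound is Chu and Raginsky \cite[Theorems 1 and 3]{CR}. Recent bounds that hold simultaneously at every index, in terms of a prior measure, are given by Xu \cite{Xu} and, without peeling, by Hu and Simchi-Levi \cite{HS}. Our contribution is the ordering by distance from $f^*$, which turns the labels into local covering numbers at all radii at once. We are not aware of an earlier proof of the rate theorem along these lines.

\subsection{Notation and Organization}

Given scenarios $x_1,\dots,x_n$, write $\langle g,h\rangle_n=n^{-1}\sum_i g(x_i)h(x_i)$ and $\|h\|_n^2=\langle h,h\rangle_n$. The Euclidean inner product and norm on $\R^n$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. We write $a\vee b=\max(a,b)$, and $U=\Op(V)$ when $U/V$ is bounded in probability.

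Section~\ref{sec:problem} describes the model. Section~\ref{sec:lse} states the theorem and compares it with the printed version. Section~\ref{sec:asymptotic} records a consequence for nested expectations, Section~\ref{sec:examples} gives counterexamples, and Section~\ref{sec:conclusion} concludes. The proof is in the Appendix and relies on no cited result.

\section{Problem Formulation}\label{sec:problem}

Let $f(x)=\E[Y\mid X=x]$. We draw i.i.d.\ scenarios $x_1,\dots,x_n$ and observe
\[
y_{ij}=f(x_i)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m .
\]
Let $\bar y_i$ and $\bar\varepsilon_i$ be the averages over $j$. A sieve is a class of functions $\F_{n,m}$, which may depend on the scenarios but not on the noise. As in \cite{LDWZ}, we suppose that minimizers
\[
\hat f\in\operatorname*{arg\,min}_{h\in\F_{n,m}}\|h-\bar y\|_n,
\qquad
f^*\in\operatorname*{arg\,min}_{h\in\F_{n,m}}\|h-f\|_n
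\]
exist, with $f^*$ chosen without reference to the noise. The problem is to bound $\|\hat f-f^*\|_n$.

\section{LSE on Sieve}\label{sec:lse}

Empirical entropy depends on the scenarios, so probabilities in this section are conditional on them. Our constants do not depend on the scenarios, and the bounds can be averaged over them. Of the three assumptions in \cite[Theorem 1]{LDWZ}, we need only the one on the noise.

\begin{assumption}\label{ass:noise}
Given the scenarios, the $\varepsilon_{ij}$ are independent and centered, and $\E e^{s\varepsilon_{ij}}\le e^{\sigma^2s^2/2}$ for all $s\in\R$.
\end{assumption}

\begin{definition}
The entropy $H(u,A)$ is the logarithm of the least number of closed balls of radius $u$ that cover $A$. We use $\|\cdot\|_n$ for classes of functions and $|\cdot|$ for subsets of $\R^n$. For $0<r<2^7\sigma/\sqrt m$, let $\F_n(r)=\{h\in\F_{n,m}:\|h-f^*\|_n\le r\}$ and
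\[
\mathcal J(r)=r\vee\int_{r^2\sqrt m/(2^7\sigma)}^{r}\sqrt{H(u,\F_n(r))}\,\mathrm du .
\]
\end{definition}

Let $B$ be the smallest nonnegative number such that
\[
\langle f-f^*,h-f^*\rangle_n\le B\,\|h-f^*\|_n\qquad\text{for all }h\in\F_{n,m}.
\]
By Cauchy--Schwarz, $B\le\|f^*-f\|_n$, so $B=0$ if the sieve contains $f$. Also $B=0$ if the sieve is convex, or just star-shaped about $f^*$. Indeed, $s\mapsto\|f^*+s(h-f^*)-f\|_n^2$ then has a nonnegative derivative at $s=0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:noise} hold and put $c=2^{10}\sigma$. Let $\Psi\ge\mathcal J$ be such that $\Psi(r)/r^2$ is non-increasing on $(0,2^7\sigma/\sqrt m)$, and let $\delta_{n,m}$ in this interval satisfy
\begin{equation}\label{eq:critical}
\sqrt{nm}\,\delta_{n,m}^2\ge c\,\Psi(\delta_{n,m}).
\end{equation}
Then, for every $\delta\ge\delta_{n,m}$,
\begin{equation}\label{eq:tail}
\pr\Bigl(\|\hat f-f^*\|_n\ge\delta\vee\sqrt8\,B\Bigr)\le3\exp\Bigl(-\frac{nm\delta^2}{2c^2}\Bigr).
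\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
\|\hat f-f^*\|_n=\Op\bigl(\delta_{n,m}+\|f^*-f\|_n\bigr).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
The conclusions printed in \cite[Theorem 1]{LDWZ} are \eqref{eq:rate} and
\begin{equation}\label{eq:printed}
\pr\bigl(\|\hat f-f^*\|_n\ge\delta_{n,m}\bigr)\le
\pr\bigl(\|\bar\varepsilon\|_n\ge\sigma/\sqrt m\bigr)+C\exp\bigl(-nm\delta_{n,m}^2/C^2\bigr),
\end{equation}
with $C$ depending only on $\sigma$. We have made three corrections.
\begin{enumerate}
\item[(i)] The printed hypothesis has ``non-decreasing'' where we have ``non-increasing''. No finite $\Psi$ satisfies it, since $\Psi(r)/r^2\ge1/r\to\infty$ as $r\downarrow0$. The proof in \cite{LDWZ} uses the non-increasing property.
\item[(ii)] Our $c$ is independent of $n$, $m$ and the entropy, as required there, but it depends on $\sigma$. Example~\ref{ex:sigma} shows that it must.
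\item[(iii)] For general sieves, \eqref{eq:printed} is false unless the threshold includes an approximation term; see Example~\ref{ex:bias}. The argument for \eqref{eq:printed} in \cite{LDWZ} covers one of two cases. In the other it gives $\|\hat f-f^*\|_n\le\sqrt8\,\|f^*-f\|_n$, and \eqref{eq:tail} keeps this constant.
\end{enumerate}
Thus \eqref{eq:rate} holds for every sieve. The bound \eqref{eq:printed} holds with $C=3\vee\sqrt2\,c$ whenever $\sqrt8\,B\le\delta_{n,m}$, in particular for all convex sieves and all sieves containing $f$. It then holds without the first term on the right. That term need not be small: it equals $1$ for random signs with $m=\sigma=1$.
\end{remark}

\section{Asymptotic Analysis}\label{sec:asymptotic}

For a nested expectation $\theta=\E\,\eta(f(X))$, the plug-in estimator is $\hat\theta=n^{-1}\sum_i\eta(\hat f(x_i))$. Standard arguments transfer Theorem~\ref{thm:main} to it.

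\begin{corollary}\label{cor:nested}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold, $\E f(X)^2<\infty$, and $\eta$ is Lipschitz. Then
\[
|\hat\theta-\theta|=\Op\bigl(n^{-1/2}+\delta_{n,m}+\|f^*-f\|_n\bigr).
\]
If, in addition, the sieve is a linear space and $\eta$ has a bounded second derivative, then $\delta_{n,m}$ can be replaced by $\delta_{n,m}^2$.
\end{corollary}

Theorems 2 and 3 of \cite{LDWZ} are applications of the main theorem, and we do not reprove them. Theorem 3 concerns value-at-risk. Theorem 2 asserts the bound with $\delta_{n,m}^2$ for general sieves, plus a term that vanishes when $\E\,\eta'(f(X))=0$. Example~\ref{ex:nested} shows that it fails in that generality.

\section{Examples}\label{sec:examples}

In each example, $m=1$ and $X$ is uniform on $[0,1]$. The sieve and $f$ lie in a uniformly bounded Donsker class $\F$, so Assumptions 1--3 of \cite{LDWZ} all hold. The examples are not used in the proof of Theorem~\ref{thm:main}.

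\subsection{The Tail Bound}

\begin{example}[The approximation term is needed]\label{ex:bias}
Let $f=0$, let $\F$ be the constants in $[-2,2]$, and let $\F_{n,1}=\{1,-1-1/n\}$ with $n$ odd. Take random signs as noise, and $\sigma=2$. Then $f^*=1$. The entropy is at most $\log2$, so $\Psi(r)=r$ and $\delta_{n,1}=1$ satisfy \eqref{eq:critical} once $n\ge c^2$, whatever the value of $c$. With probability $1/2$ the mean of the noise is at most $-1/n$, and then $\hat f=-1-1/n$. So the left side of \eqref{eq:printed} is $1/2$, while the right side tends to $0$.
\end{example}

\begin{example}[The constant $c$ depends on $\sigma$]\label{ex:sigma}
Suppose that one value of $c$ served for all $\sigma$. Take $\sigma=4c$, $f=0$, and noise uniform on $\{\pm\sigma/2\}$. For a given $n$, let $\F=\F_{n,1}$ consist of the functions bounded by $\sigma$ and constant on each of $n^3$ equal intervals. The volume bound in $\R^n$ gives $H(u,\F_n(r))\le n\log(3r/u)$ for $u\le r$. We may therefore take $\Psi(r)=2\sqrt n\,r$ and $\delta_{n,1}=2c$. With probability at least $1-1/n$, the scenarios lie in distinct intervals. Then $\hat f$ interpolates the noise, and $\|\hat f-f^*\|_n=2c$. So the left side of \eqref{eq:printed} tends to $1$ and the right side to $0$, although $B=0$.
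\end{example}

\subsection{Nested Expectation}

\begin{example}[The critical radius cannot always be squared]\label{ex:nested}
Let $f=1$ on $[0,1/2]$ and $f=-1$ elsewhere, and let the noise be standard normal. Let $\eta$ have two bounded derivatives and equal $z^2$ on $[-2,2]$. Then $\theta=1$ and $\E\,\eta'(f(X))=0$.

For $n=D^4$, put $\rho=D^{-3/2}/10$. The sieve consists of $f$ and the $2^D$ functions $f+\rho(2f+g)$, where $g$ is constant and equal to $\pm1$ on each of $D$ equal intervals. Let $\F$ be the union of these sieves. Its members with $3\rho\le u$ lie uniformly within $u$ of $f$, so its sup-norm entropy is $\mathcal O(u^{-2/3})$. A class with a finite bracketing entropy integral is Donsker \cite[Theorem 19.5]{vdV}, so $\F$ is Donsker. We may take $\Psi(r)=2\sqrt D\,r$ and $\delta_{n,1}=2cn^{-3/8}$. Thus \cite[Theorem 2]{LDWZ} predicts $|\hat\theta-\theta|=\Op(n^{-1/2})$.

Let $n_l$ be the number of scenarios in the $l$th interval. By Chebyshev's inequality, $\max_l|n_l/D^3-1|\to0$ in probability. Hence, with independent standard normal variables $G_l$,
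\[
\max_g\langle\bar\varepsilon,g\rangle_n=\frac1n\sum_{l=1}^D\sqrt{n_l}\,|G_l|
=\bigl(\sqrt{2/\pi}+o_{\pr}(1)\bigr)D^{-3/2},
\]
while $\langle\bar\varepsilon,f\rangle_n=\Op(D^{-2})$. With probability tending to one, some $g$ therefore satisfies $2\langle\bar\varepsilon,2f+g\rangle_n>9\rho\ge\rho\|2f+g\|_n^2$, which forces $\hat f\ne f$. In that case $1+\rho\le|\hat f|\le2$ everywhere, and $\hat\theta-\theta\ge2\rho=n^{-3/8}/5$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

When nets are built outward from the best approximation, one net at each resolution serves every ball about that point. The rate theorem for LSE on sieve then follows from one weighted union bound and one telescoping sum. The design, boundedness and Donsker assumptions play no role in it. Example~\ref{ex:nested} shows that improved rates for nested expectations need information about the sieve beyond its entropy. Linearity suffices, and it would be useful to find a weaker condition that covers neural networks.

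\appendix
\section{Proof of Main Theorem}

\subsection{Proof of Theorem \ref{thm:main}}

We first work in units where the noise has scale one. Let $\xi\in\R^n$ have independent coordinates with $\E e^{s\xi_i}\le e^{s^2/2}$ for all $s$. Markov's inequality gives, for $a,x\ge0$ and $|v|\le a$,
\begin{equation}\label{eq:markov}
\pr\bigl(\langle\xi,v\rangle>ax\bigr)\le e^{-x^2/2},
\qquad
\pr\bigl(|\xi|>x\bigr)\le2^{n/2}e^{-x^2/4}.
\end{equation}
The first bound uses $\E e^{s\langle\xi,v\rangle}\le e^{s^2a^2/2}$. The second uses $\E e^{\xi_i^2/4}=\E e^{G\xi_i/\sqrt2}\le\E e^{G^2/4}=\sqrt2$, where $G$ is an independent standard normal variable.

\begin{proposition}\label{prop:main}
Let $0\in T\subset\R^n$, $T(r)=\{t\in T:|t|\le r\}$, $z>0$ and $r_0=2^{10}z$. Suppose that
\begin{equation}\label{eq:entropy}
\int_{r^2/(2^7\sqrt n)}^{r}\sqrt{H(u,T(r))}\,\mathrm du\le2^{-10}r^2
\qquad\text{whenever }r_0\le r<2^7\sqrt n .
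\end{equation}
Then, with probability at least $1-3e^{-z^2/2}$, every $t\in T$ with $|t|\ge r_0$ satisfies $\langle\xi,t\rangle\le|t|^2/8$.
\end{proposition}

\begin{proof}
We may assume $z\ge1$, since the claim is otherwise trivial. It suffices to prove the conclusion for $t$ in a finite set $S\subset T$ containing $0$, and then let $S$ exhaust a countable dense subset of $\{t\in T:|t|\ge r_0\}$.

\medskip
\noindent\emph{The nets.}
For $k\in\mathbb Z$ put $u_k=2^kr_0$. Scan $S$ in order of increasing norm, and keep a point if it is more than $u_k$ away from every point already kept. Call the kept points $v_{k,1}=0,v_{k,2},\dots$. For $t\in S$, let $p_k(t)$ be the first of them within distance $u_k$ of $t$. It exists and is scanned no later than $t$, so $|p_k(t)|\le|t|$.

If $|v_{k,j}|\le r$, then $v_{k,1},\dots,v_{k,j}$ all lie in $T(r)$, and no ball of radius $u_k/2$ contains two of them. Hence
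\begin{equation}\label{eq:rank}
\log j\le H(u,T(r))\qquad\text{whenever }|v_{k,j}|\le r\text{ and }u\le u_k/2 .
\end{equation}

\noindent\emph{The union bound.}
Put $M=\frac32\sqrt n\vee\frac18r_0$. Consider the event that $|\xi|\le M$ and
\begin{equation}\label{eq:links}
\bigl\langle\xi,\,v_{k,j}-p_{k+1}(v_{k,j})\bigr\rangle\le2u_k\Bigl(2\sqrt{\log j}+(1+|k|)z\Bigr)
\qquad\text{for all }k,j .
\end{equation}
The vector paired with $\xi$ has norm at most $2u_k$, and it is zero for $j=1$. Also $2^{n/2}\le e^{M^2/6}$ and $(1+|k|)^2z^2\ge z^2+3|k|$. By \eqref{eq:markov}, the event fails with probability at most
\[
e^{-M^2/12}+e^{-z^2/2}\sum_{j\ge2}j^{-2}\sum_{k\in\mathbb Z}e^{-3|k|/2}\le3e^{-z^2/2}.
\]

\noindent\emph{The telescoping sum.}
On this event, take $t\in S$ with $r=|t|\ge r_0$. If $r\ge8M$, Cauchy--Schwarz gives $\langle\xi,t\rangle\le r^2/8$. Otherwise $r_0<8M$, so $M=\frac32\sqrt n$ and $r<12\sqrt n$, and \eqref{eq:entropy} applies at $r$.

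Let $w=r^2/(2^7\sqrt n)$ and choose $\ell$ with $4w\le u_\ell<8w$. Define $t_\ell=p_\ell(t)$ and $t_{k+1}=p_{k+1}(t_k)$ for $k\ge\ell$, and write $t_k=v_{k,j_k}$. All these points have norm at most $r$. A nonzero $v_{k,j}$ has norm greater than $u_k$, so $t_k=0$ once $u_k\ge r$. Summing \eqref{eq:links} over the $k\ge\ell$ with $u_k<r$ gives
\[
\langle\xi,t\rangle\le\langle\xi,t-t_\ell\rangle+\sum_k4u_k\sqrt{\log j_k}+2z\sum_k(1+|k|)u_k .
\]
The first term is at most $8Mw=3r^2/32$. By \eqref{eq:rank} and \eqref{eq:entropy}, the second is at most
\[
16\sum_k\int_{u_k/4}^{u_k/2}\sqrt{H(u,T(r))}\,\mathrm du
\le16\int_w^r\sqrt{H(u,T(r))}\,\mathrm du\le\frac{r^2}{64}.
\]
For the third, note that $u_k=2^{-|k|}(u_k\vee r_0)^2/r_0\le2^{-|k|}r^2/r_0$ and $\sum_{k\in\mathbb Z}(1+|k|)2^{-|k|}=7$. So it is at most $14zr^2/r_0<r^2/64$. The three bounds add up to $r^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
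Let $R=\|\hat f-f^*\|_n$. Expanding $\|\hat f-\bar y\|_n^2\le\|f^*-\bar y\|_n^2$ gives
\[
\langle\bar\varepsilon,\hat f-f^*\rangle_n\ge\tfrac12R^2-\langle f-f^*,\hat f-f^*\rangle_n\ge\tfrac12R^2-BR .
\]
Since $\frac12-\frac1{\sqrt8}>\frac18$, the event in \eqref{eq:tail} implies
\begin{equation}\label{eq:bad}
R\ge\delta\qquad\text{and}\qquad\langle\bar\varepsilon,\hat f-f^*\rangle_n>R^2/8 .
\end{equation}

Take $\xi_i=\sqrt m\,\bar\varepsilon_i/\sigma$, so that $\E e^{s\xi_i}\le e^{s^2/2}$ by Assumption~\ref{ass:noise}. Let $T$ be the image of the sieve under $h\mapsto\frac{\sqrt m}{\sigma}\bigl(h(x_i)-f^*(x_i)\bigr)_{i\le n}$. This map multiplies distances by $\lambda=\sqrt{nm}/\sigma$. For $\delta\le\rho<2^7\sigma/\sqrt m$, the integral in \eqref{eq:entropy} at $r=\lambda\rho$ is at most
\[
\lambda\Psi(\rho)\le\lambda\rho^2\,\frac{\Psi(\delta_{n,m})}{\delta_{n,m}^2}\le\frac{\lambda\rho^2\sqrt{nm}}{c}=2^{-10}r^2 .
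\]
So Proposition~\ref{prop:main} applies with $r_0=\lambda\delta$, that is, $z=\sqrt{nm}\,\delta/c$. It bounds the probability of \eqref{eq:bad} by $3e^{-z^2/2}$, which proves \eqref{eq:tail}.

Finally, $\Psi(r)\ge r$ and \eqref{eq:critical} give $\sqrt{nm}\,\delta_{n,m}\ge c$. For $\delta=K\delta_{n,m}$ with $K\ge1$, the right side of \eqref{eq:tail} is therefore at most $3e^{-K^2/2}$. Since $B\le\|f^*-f\|_n$, this proves \eqref{eq:rate}.
\end{proof}

\begin{remark}
Proposition~\ref{prop:main} contains Dudley's tail bound for subsets $V$ of the unit sphere. Taking $T=\{0\}\cup r_0V$ gives $\pr(\sup_{v\in V}\langle\xi,v\rangle>2^7z)\le3e^{-z^2/2}$ for $z\ge\int_0^1\sqrt{H(u,V\cup\{0\})}\,\mathrm du$. Any proof of the proposition must therefore also prove that bound, which is why one chain remains in the argument.
\end{remark}

\subsection{Proof of Corollary \ref{cor:nested}}

\begin{proof}
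Let $L$ be the Lipschitz constant of $\eta$, and put $\theta^*=n^{-1}\sum_i\eta(f^*(x_i))$. Chebyshev's inequality for the average of the $\eta(f(x_i))$ gives $|\theta^*-\theta|\le L\|f^*-f\|_n+\Op(n^{-1/2})$. Also $|\hat\theta-\theta^*|\le L\|\hat f-f^*\|_n$. The first claim now follows from \eqref{eq:rate}.

For a linear sieve, $B=0$. On the scenarios, $\hat f-f^*=\Pi\bar\varepsilon$, where $\Pi$ is the orthogonal projection onto the sieve. Taylor's formula gives
\[
\bigl|\hat\theta-\theta^*-\langle\Pi(\eta'\circ f^*),\bar\varepsilon\rangle_n\bigr|\le\tfrac12\|\eta''\|_\infty\|\hat f-f^*\|_n^2 .
\]
Given the scenarios, the inner product has mean zero and variance at most $L^2\sigma^2/(nm)$. The right side is $\Op(\delta_{n,m}^2)$ by \eqref{eq:tail}. This proves the second claim.
\end{proof}

\end{document}
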